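# An Exact Threshold for the Regularization Parameters in Tseng's Method for Non-Lipschitz Generalized Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast the parameters $\alpha_n$ of the regularized Tseng method may vanish when the step sizes can be chosen freely in an interval $(0,\zeta]$. Let $\alpha_n\downarrow0$ with $0<\zeta\alpha_n\le1/2$, and let $0<\nu\le1$. Consider all solvable monotone generalized equilibrium problems in Hilbert spaces whose mapping is $\nu$-Hölder continuous on bounded sets. We prove that step sizes giving strong convergence to the smallest norm solution exist, for every such problem and starting point, if and only if $\sum\alpha_n^{2/(1+\nu)}=\infty$. For mappings that are uniformly continuous on bounded sets, the exact condition is $\sum\alpha_n^2=\infty$. A single line search, which uses neither the exponent nor the Hölder constant, attains all these thresholds. Necessity is proved with infinite-dimensional problems on which every step-size sequence in $(0,\zeta]$ fails, even one chosen with full knowledge of the problem.

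**Keywords:** generalized equilibrium problem; Tseng's method; iterative regularization; Hölder continuity; line search; strong convergence

**MSC:** 47H05; 47J25; 65K15; 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. Given $\mathcal F:C\times C\to\mathbb R$ and $\mathcal A:\mathcal H\to\mathcal H$, we consider the generalized equilibrium problem (GEP):
$$\text{find }x\in C\text{ with }\quad \mathcal F(x,y)+\langle\mathcal Ax,y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$
Its solution set is denoted by $\Omega$, and its solution of smallest norm by $x^\dagger$. Equilibrium problems [1,2] correspond to $\mathcal A=0$, and variational inequalities to $\mathcal F=0$.

Building on [3–5], Song and Bazighifan [6] approximated $x^\dagger$ by the regularized Tseng scheme
$$y_n=T^{\mathcal F}_{\sigma_n}\big(x_n-\sigma_n(\mathcal Ax_n+\alpha_nx_n)\big),\qquad x_{n+1}=y_n-\sigma_n(\mathcal Ay_n-\mathcal Ax_n),\tag{2}$$
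where $T^{\mathcal F}_\sigma$ is the resolvent of $\mathcal F$. Write $y_n(\sigma)$ for the first expression in (2) with $\sigma$ in place of $\sigma_n$. Their method is as follows.

> **Algorithm 1** ([6]). Fix $\zeta>0$, $\kappa,\delta\in(0,1)$ and $x_0\in\mathcal H$. Run (2), taking for $\sigma_n$ the first of the numbers $\sigma=\zeta,\zeta\kappa,\zeta\kappa^2,\dots$ with
> $$\sigma\|\mathcal Ay_n(\sigma)-\mathcal Ax_n\|\le\delta\|y_n(\sigma)-x_n\|.\tag{3}$$

They proved that $x_n\to x^\dagger$ for monotone Lipschitz $\mathcal A$ if
$$\text{(C1)}\ \ \alpha_n\to0,\ \ \sum\alpha_n=\infty,\qquad\qquad\text{(C2)}\ \ (\alpha_n-\alpha_{n+1})/\alpha_n^2\to0 .$$

In this method $\alpha_n$ is fixed beforehand, $\sigma_n$ adapts to the problem, and their product drives the selection of $x^\dagger$. Without Lipschitz continuity, stability calls for short steps while selection calls for long ones. This raises the following question.

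*For which prescribed sequences $\{\alpha_n\}$ can the step sizes in (2) be chosen so that $x_n\to x^\dagger$, and can a line search find such steps?*

Earlier work gives sufficient conditions. For Lipschitz equations, Boţ and Chenchene [7] obtain strong convergence of a related scheme with (C2) weakened to $|\alpha_{n+1}-\alpha_n|/\alpha_n\to0$, and Chen [8] proves residual rates. Iterative regularization without Lipschitz continuity goes back to Bruck [9] and to Bakushinskii and Polyak [10]; see [11] for a recent use. There the steps are prescribed. Typical hypotheses restrict the variation of $\alpha_n$ and require $\sigma_n=o(\alpha_n)$ and $\sum\sigma_n\alpha_n=\infty$, which forces $\sum\alpha_n^2=\infty$.

For Hölder mappings, Zhang [12] derives residual rates for Tseng's method and accelerated variants, with steps that depend on the exponent and the constant. Viscosity methods such as [13] handle uniformly continuous mappings, but their anchoring weight is not multiplied by the step size, so the question above does not arise. We know of no earlier exact condition on $\{\alpha_n\}$ that accounts for every choice of steps in the non-Lipschitz case.

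For $\nu$-Hölder mappings, steps in $(0,\zeta]$, and nonincreasing null sequences with $0<\zeta\alpha_n\le1/2$, we show that the exact condition is
$$\sum_n\alpha_n^{2/(1+\nu)}=\infty.$$
The value $\nu=0$ corresponds to uniform continuity on bounded sets. Theorem 1 proves sufficiency with one line search for all $\nu$, and without (C2). Theorems 2 and 3 give the matching impossibility results, of which Theorem 2 is the main one. Example 1 shows that rule (3) does not attain the threshold when $0<\nu<1$.

Several ideas are borrowed. Adding a tolerance to a line search is due to Nesterov [14]; see [15] for variational inequalities. We tie the tolerance to the regularization accumulated so far. The logarithmic potential in Theorem 2 is inspired by stability barriers for explicit time-stepping methods [16]. Theorem 3 uses a mapping that reveals one coordinate per evaluation, as in Nemirovsky and Yudin [17].

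## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The letter $c$ denotes positive constants that may change from line to line.

**Assumption 1.** The bifunction satisfies, for all $x,y,z\in C$:

- (A1) $\mathcal F(x,x)=0$;
- (A2) $\mathcal F(x,y)+\mathcal F(y,x)\le0$;
- (A3) $\mathcal F(x,\cdot)$ is convex and lower semicontinuous;
- (A4) $\limsup_{t\downarrow0}\mathcal F(x+t(z-x),y)\le\mathcal F(x,y)$.

**Definition 1.** The class $\mathcal P_0$ consists of all problems (1), in arbitrary real Hilbert spaces, such that Assumption 1 holds, $\Omega\neq\emptyset$, and $\mathcal A$ is monotone and uniformly continuous on bounded sets. For $0<\nu\le1$, the subclass $\mathcal P_\nu$ consists of those for which, on each bounded set, there is $L$ with
$$\|\mathcal Ax-\mathcal Ay\|\le L\|x-y\|^\nu.\tag{4}$$

A uniformly continuous mapping on a ball is bounded, so (4) holds with $\nu=0$ in $\mathcal P_0$.

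For $x\in C$ put $\mathcal Bx=\{z:\mathcal F(x,y)\ge\langle z,y-x\rangle\text{ for all }y\in C\}$, and put $\mathcal Bx=\emptyset$ otherwise.

**Lemma 1** ([2,18]). *Under Assumption 1, $\mathcal B$ is maximal monotone. For $\sigma>0$, the resolvent $T^{\mathcal F}_\sigma$ equals $(I+\sigma\mathcal B)^{-1}$ and is nonexpansive on $\mathcal H$.*

By definition, $\Omega=(\mathcal A+\mathcal B)^{-1}(0)$. In $\mathcal P_0$ the sum $\mathcal A+\mathcal B$ is maximal monotone, because $\mathcal A$ is continuous, monotone and everywhere defined. Hence $\Omega$ is closed and convex, and the graph of $\mathcal A+\mathcal B$ is sequentially closed in the weak × strong topology [19].

**Lemma 2** ([20]). *Let $a_n\ge0$, $\theta_n\in(0,1)$, $\sum\theta_n=\infty$ and $a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n$. Suppose that $\limsup_k b_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

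Finally, if $\{\rho_j\}$ is a positive, strictly decreasing geometric sequence and $a,b>0$, summing two geometric series gives
$$\sup_{\ell>0}\sum_j\min\{(\ell/\rho_j)^a,(\rho_j/\ell)^b\}<\infty.\tag{5}$$

## 3. Main Results

Fix $\zeta>0$ and $\kappa,\delta\in(0,1)$. From now on we assume

**(C0)** $\ \alpha_n\to0$, and $0<\zeta\alpha_n\le1/2$ for all $n\ge0$.

We use the notation
$$q=\frac2{1+\nu},\qquad\theta_n=\sigma_n\alpha_n,\qquad W_n=\sum_{k<n}\theta_k .$$

> **Algorithm 2** (regularized Tseng method with a vanishing tolerance).
>
> **Initialization:** Choose $x_0\in\mathcal H$ and put $W_0=0$.
>
> **Step 1.** Put $\varepsilon_n=\alpha_n/(1+W_n)$. Take for $\sigma_n$ the first of the numbers $\sigma=\zeta,\zeta\kappa,\zeta\kappa^2,\dots$ with
> $$\sigma^2\|\mathcal Ay_n(\sigma)-\mathcal Ax_n\|^2\le\delta^2\|y_n(\sigma)-x_n\|^2+\sigma\varepsilon_n.\tag{6}$$
>
> **Step 2.** Obtain $x_{n+1}$ from (2), put $W_{n+1}=W_n+\sigma_n\alpha_n$, and repeat.

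**Lemma 3.** *For a problem in $\mathcal P_0$, the search (6) terminates. If $\{x_n\}$ is bounded, so is $\{y_n(\sigma):n\ge0,\ 0<\sigma\le\zeta\}$. Moreover, $\|x_n-y_n(\sigma)\|/\sigma$ is nonincreasing in $\sigma$.*

**Proof.** Since $x^\dagger=T^{\mathcal F}_\sigma(x^\dagger-\sigma\mathcal Ax^\dagger)$, for $\sigma\le\zeta$ we have
$$\|y_n(\sigma)-x^\dagger\|\le\|x_n-x^\dagger\|+\zeta\|\mathcal Ax_n-\mathcal Ax^\dagger\|+\|x_n\|/2.$$
This proves the second assertion. It also shows that, for fixed $n$, the left side of (6) is $O(\sigma^2)$, which proves the first.

For $\sigma<\sigma'$ put $e=x_n-y_n(\sigma)$ and $e'=x_n-y_n(\sigma')$. Monotonicity of $\mathcal B$ gives $\langle e/\sigma-e'/\sigma',e'-e\rangle\ge0$. By the Cauchy–Schwarz inequality,
$$(\|e\|/\sigma-\|e'\|/\sigma')(\|e'\|-\|e\|)\ge0.$$
This excludes $\|e'\|/\sigma'>\|e\|/\sigma$. □

**Theorem 1.** *Let $0\le\nu\le1$, and assume (C0) and $\sum\alpha_n^{2/(1+\nu)}=\infty$. For every problem in $\mathcal P_\nu$ and every $x_0$, Algorithm 2 converges strongly to $x^\dagger$.*

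**Proof.** *Step 1: boundedness.* Put $a_n=\|x_n-x^\dagger\|^2$ and $D_n=\|x_n-y_n\|$. By (2),
$$(x_n-x_{n+1})/\sigma_n-\alpha_nx_n\in(\mathcal A+\mathcal B)y_n.$$
Monotonicity and (6) therefore yield
$$\begin{aligned}a_{n+1}&=a_n-D_n^2+\|x_{n+1}-y_n\|^2-2\langle x_n-x_{n+1},y_n-x^\dagger\rangle\\&\le a_n-(1-\delta^2)D_n^2+\frac{\theta_n}{1+W_n}-2\theta_n\langle x_n,y_n-x^\dagger\rangle .\end{aligned}$$
We also have
$$-2\langle x_n,y_n-x^\dagger\rangle\le-a_n+D_n^2+2\langle x^\dagger,x^\dagger-y_n\rangle.$$
Let $\lambda=(1-\delta^2)/2$. For large $n$ we have $\theta_n\le\lambda$, and so
$$a_{n+1}\le(1-\theta_n)a_n-\lambda D_n^2+\theta_nb_n,\qquad b_n=\frac1{1+W_n}+2\langle x^\dagger,x^\dagger-y_n\rangle.\tag{7}$$
Since $b_n\le1+3\|x^\dagger\|^2+a_n/2+D_n^2$, it follows that $a_{n+1}\le\max\{a_n,2+6\|x^\dagger\|^2\}$ for large $n$. By Lemma 3, all iterates and trial points lie in one ball, on which (4) holds.

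*Step 2: $W_n\to\infty$.* If $\sigma_n<\zeta$, then $\bar\sigma_n=\sigma_n/\kappa$ was rejected. With $\bar y_n=y_n(\bar\sigma_n)$ and $e_n=\|\mathcal A\bar y_n-\mathcal Ax_n\|$, this implies
$$\bar\sigma_ne_n>\delta\|\bar y_n-x_n\|,\qquad\bar\sigma_ne_n^2>\varepsilon_n.\tag{8}$$
Combining (4) and (8), we get
$$(\varepsilon_n/\bar\sigma_n)^{(1-\nu)/2}\le e_n^{1-\nu}\le L\delta^{-\nu}\bar\sigma_n^{\nu}.$$
Thus $\sigma_n\ge c\,\varepsilon_n^{q-1}$. As $\{\varepsilon_n\}$ is bounded, such a bound also holds when $\sigma_n=\zeta$. If $\{W_n\}$ were bounded, we would have $\theta_n\ge c\,\alpha_n^q$, contradicting $\sum\alpha_n^q=\infty$.

*Step 3: convergence.* Consider a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$, and take all limits along it. By (7), $D_n\to0$. When $\sigma_n=\zeta$, set $\bar\sigma_n=\zeta$ and $\bar y_n=y_n$.

Lemma 3 gives $\|x_n-\bar y_n\|\le D_n/\kappa\to0$, so $\mathcal A\bar y_n-\mathcal Ax_n\to0$ by uniform continuity. By (8),
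$$\|x_n-\bar y_n\|/\bar\sigma_n\le\max\{D_n/\zeta,\ \|\mathcal A\bar y_n-\mathcal Ax_n\|/\delta\}\to0.$$
Hence the vectors
$$(x_n-\bar y_n)/\bar\sigma_n+\mathcal A\bar y_n-\mathcal Ax_n-\alpha_nx_n\in(\mathcal A+\mathcal B)\bar y_n$$
tend to zero. Every weak cluster point $z$ of the subsequence of $\{y_n\}$ therefore lies in $\Omega$, and so satisfies $\langle x^\dagger,x^\dagger-z\rangle\le0$. With Step 2 this gives $\limsup b_n\le0$. Lemma 2 completes the proof. □

We now turn to necessity. Our examples have $C=\mathcal H$ and $\mathcal F=0$, so that (2) reads
$$y_n=(1-\theta_n)x_n-\sigma_n\mathcal Ax_n,\qquad x_{n+1}=(1-\theta_n)x_n-\sigma_n\mathcal Ay_n.\tag{9}$$
The first example contains rotations at all frequencies above $1$, together with one extra coordinate. Long steps amplify some rotations, and these push the extra coordinate away from $x^\dagger$.

Fix $0<\nu<1$, and put $\mu=\nu/2$ and $K=2/\mu$. Regard $E=L^2([1,2];\mathbb C)$ as a real Hilbert space, and let $(Sv)(t)=itv(t)$. Then $\langle Sv,v\rangle=0$ and $\|Sv\|\le2\|v\|$. With $r=\|v\|$, define
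$$d(v)=\frac{r^2}{1+r^2},\qquad h(v)=(1+r^2)^{(\mu-1)/2},\qquad G(v)=h(v)\big(Sv+Kd(v)v\big).$$
For $j\ge0$ let
$$\rho_j=2^{-j/(1-\nu)},\qquad\gamma_j=\rho_j^{1+\nu},\qquad\eta=\Big(4\sum_j\gamma_j\Big)^{-1}\le\frac14 .$$
Let $P$ be the projection of $\mathbb R$ onto $[-1,0]$, and let $\psi(s)=\max\{1-|s|,0\}$. On $\mathcal H=\mathbb R\times\ell^2(E)$ define
$$\mathcal A(s,u)=\Big(P(s)-\psi(s)\Delta(u),\ \big(\rho_j^\nu G(u_j/\rho_j)\big)_{j\ge0}\Big),\qquad\Delta(u)=\eta\sum_j\gamma_j\,d(u_j/\rho_j)^2.\tag{10}$$
Note that $0\le\Delta\le1/4$.

**Lemma 4.** *The mapping (10) is monotone and globally $\nu$-Hölder continuous. Its zero set is $[0,\infty)\times\{0\}$, so $x^\dagger=0$.*

**Proof.** Viewing $d$ and $h$ as functions of $r$, we have $rh'=-(1-\mu)dh$ and $0\le rd'\le2$. Hence
$$\|G'(v)\|\le c\,h(v)\le c\min\{1,\|v\|^{\mu-1}\}.$$
The integral of $\|v\|^{\mu-1}$ over a segment of length $\ell$ is at most $2\ell^\mu/\mu$. Therefore
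$$\|G(v)-G(\tilde v)\|\le c\min\{\|v-\tilde v\|,\|v-\tilde v\|^\mu\}.$$
If $\|u-\tilde u\|=\ell>0$, the $j$th components in (10) thus differ by at most
$$c\,\ell^\nu\min\{(\ell/\rho_j)^{1-\nu},(\rho_j/\ell)^{\nu-\mu}\}.$$
By (5), these bounds sum to at most $c\,\ell^\nu$. The scalar component of (10) is bounded, and it is Lipschitz because $\sum\gamma_j/\rho_j<\infty$. Since $G(0)=0$, the mapping is well defined and $\nu$-Hölder. The description of its zeros follows because $G$ vanishes only at $0$.

For $v\ne0$ put $\hat v=v/r$. For $\xi\in E$,
$$\langle G'(v)\xi,\xi\rangle=h'\langle\hat v,\xi\rangle\langle Sv,\xi\rangle+Kdh\|\xi\|^2+Kr(dh)'\langle\hat v,\xi\rangle^2 .$$
Since $Sv\perp v$ and $\|Sv\|\le2r$, the first term is at least $-r|h'|\|\xi\|^2\ge-dh\|\xi\|^2$. Since $r(dh)'\ge-(1-\mu)dh$, the other two sum to at least $K\mu\,dh\|\xi\|^2=2dh\|\xi\|^2$. Thus, for all $v$,
$$\langle G'(v)\xi,\xi\rangle\ge dh\|\xi\|^2,\qquad\text{while}\qquad\|\nabla d\|^2=\frac{4d}{(1+r^2)^3}\le4dh.\tag{11}$$

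Consider the continuous mapping $M(s,v)=\big(4\eta P(s)-\eta\psi(s)d(v)^2,\ G(v)\big)$ on $\mathbb R\times E$. It is smooth off the hyperplanes $s\in\{-1,0,1\}$. For $|s|>1$ its derivative is positive semidefinite by (11). For $0<|s|<1$ we have $4P'-\psi'd^2\ge d^2$. The quadratic form of the derivative in a direction $(a,\xi)$ is then at least
$$\eta d^2a^2-2\eta d|a|\,\|\nabla d\|\|\xi\|+dh\|\xi\|^2\ge(dh-\eta\|\nabla d\|^2)\|\xi\|^2\ge0.$$
Integration along segments and continuity show that $M$ is monotone. Finally, with $v_j=u_j/\rho_j$ and $\tilde v_j=\tilde u_j/\rho_j$,
$$\langle\mathcal A(s,u)-\mathcal A(\tilde s,\tilde u),(s-\tilde s,u-\tilde u)\rangle=\sum_j\gamma_j\langle M(s,v_j)-M(\tilde s,\tilde v_j),(s-\tilde s,v_j-\tilde v_j)\rangle\ge0.\quad\square$$

For a nonzero complex polynomial $p$ and for $x>0$, put
$$\mathcal L(p)=\int_1^2\log|p(t)|\,\frac{dt}{t^2},\qquad\varphi(x)=\frac{\log(1-x^2+x^4)}{2x^2}.$$
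The next lemma compares one nonlinear step with the same step for a pure rotation. It holds for steps of any length.

**Lemma 5.** *Let $\tau>0$, $\beta\in[1/2,1]$, $v\in E$ and $w=\beta v-\tau G(v)$. Then $\beta v-\tau G(w)=mv$ for a quadratic polynomial $m$ satisfying*
$$\mathcal L(m)\ge\tau\int_\tau^{2\tau}\varphi(x)\,dx-c\big(\tau d(w)+1-\beta\big),$$
*where $c$ depends only on $\nu$.*

**Proof.** Put $z_v(t)=\tau h(v)(Kd(v)+it)$, and define $z_w$ in the same way. Then $w=(\beta-z_v)v$, and we may take
$$m=\beta(1-z_w)+z_vz_w.$$
For $t\in[1,2]$ we have $\sin\arg z_v(t)\ge1/(K+1)$, so $|\beta-z_v(t)|\ge1/(2K+2)$. It follows that $\|v\|\le(2K+2)\|w\|$, and hence $d(v)\le c\,d(w)$.

Set $z_0=i\tau t$, $m_0=1-z_0+z_0^2$ and $e=\tau d(w)+1-\beta$. Since $0\le1-h\le d$, on $[1,2]$ we have
$$|z_v-z_0|+|z_w-z_0|\le ce,\qquad|z_v|+|z_w|\le c\tau.$$
Consequently $|m-m_0|\le ce(1+\tau)$. With $x=\tau t$,
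$$|m_0|^2=1-x^2+x^4\ge(1+x^2)^2/4.$$
Thus, for a constant $c_1$ depending only on $\nu$,
$$\mathcal L(m_0)=\tau\int_\tau^{2\tau}\varphi,\qquad\Big|\frac m{m_0}-1\Big|\le\frac{c_1e}{1+\tau}\quad\text{on }[1,2].$$

If $c_1e/(1+\tau)\le1/2$, then $\log|m|\ge\log|m_0|-2c_1e$ on $[1,2]$, and the claim follows.

Otherwise $1+\tau<2c_1e$. The polynomial $z_w$ vanishes at $t_*=iKd(w)$, so $m(t_*)=\beta$. Let $t_1,t_2$ be the roots of $m$. As $|t_*|\le K$,
$$|m(t)|\ge\frac12\prod_{l=1}^2\frac{|t-t_l|}{K+|t_l|}.$$
If $|t_l|\ge4$, the corresponding factor is at least $2/(K+4)$ on $[1,2]$. If $|t_l|<4$, it is at least $|t-\operatorname{Re}t_l|/(K+4)$. Local integrability of the logarithm gives $\mathcal L(m)\ge-c$, uniformly in the roots. Also $\log|m_0|\le\log(1+x^2)\le2\tau$. Hence
$$\mathcal L(m)-\mathcal L(m_0)\ge-c(1+\tau)\ge-ce.\quad\square$$

**Theorem 2.** *Let $0<\nu<1$ and $\zeta>0$. There are a problem in $\mathcal P_\nu$, with $C=\mathcal H$, $\mathcal F=0$ and $\mathcal A$ globally $\nu$-Hölder, and a point $x_0$ with the following property. If $\{\alpha_n\}$ is nonincreasing, satisfies (C0), and has $\sum\alpha_n^{2/(1+\nu)}<\infty$, then no sequence $\{\sigma_n\}\subset(0,\zeta]$ makes (2) converge to $x^\dagger$, even weakly.*

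**Proof.** The recursion (9) is unchanged when $(\mathcal A,\alpha_n,\sigma_n)$ is replaced by $(\zeta\mathcal A,\zeta\alpha_n,\sigma_n/\zeta)$, so we may assume $\zeta=1$. Use (10) and $x_0=(1,(\rho_j\mathbf 1)_j)$, where $\mathbf 1$ is the constant function. Write
$$x_n=(s_n,(\rho_jv_{j,n})_j),\qquad y_n=(s_n',(\rho_jw_{j,n})_j),\qquad d_{j,n}=d(w_{j,n}),\qquad\Delta_n=\eta\sum_j\gamma_jd_{j,n}^2 .$$
Suppose that $x_n\rightharpoonup0$. Then $s_n\to0$ and $R=\sup\|x_n\|<\infty$. Constants below may depend on this run, but not on $n$, $N$, $J$ or $\Lambda$.

*Step 1: the scalar coordinate.* The scalar component of $\mathcal A$ is nonpositive, so
$$s_n\ge\prod_{k<n}(1-\theta_k)>0.\tag{12}$$
Moreover, $0<s_n'\le s_n+1/4$ and
$$s_{n+1}=(1-\theta_n)s_n+\sigma_n\psi(s_n')\Delta_n.$$
For large $n$ we have $\psi(s'_n)\ge1/2$. Summation gives
$$\sum_{n<N}\sigma_n\Delta_n\le c(1+W_N)\qquad\text{for all }N.\tag{13}$$

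*Step 2: a bound on the sum of the steps.* Since $\rho_j^{\nu-1}=2^j$, Lemma 5 applies to the $j$th block with $\tau=2^j\sigma_n$ and $\beta=1-\theta_n$. Each $v_{j,n}$ is therefore a nonzero polynomial. Put
$$\Phi_{J,n}=\sum_{j<J}2^{-j}\mathcal L(v_{j,n}).$$
Then $\Phi_{J,0}=0$. By Jensen's inequality,
$$\mathcal L(v_{j,n})\le\int_1^2\log(1+|v_{j,n}|)\,dt\le\log(1+R/\rho_j),$$
so $\Phi_{J,n}\le c$. Lemma 5 gives
$$\Phi_{J,n+1}-\Phi_{J,n}\ge\sigma_n\int_{\sigma_n}^{2^J\sigma_n}\varphi-c\,\sigma_n\Big(\alpha_n+\sum_{j<J}d_{j,n}\Big).\tag{14}$$

Now $1-x^2+x^4=(1+x^6)/(1+x^2)$, and $\int_0^\infty x^{-2}\log(1+x^p)\,dx=\pi/\sin(\pi/p)$ for $p>1$. Hence
$$\int_0^\infty\varphi=\frac{2\pi-\pi}2>1.$$
It follows that $X\int_0^X\varphi\ge X-c$ for all $X>0$. Since $\varphi\le0$ on $(0,1]$ and $\sigma_n\le1$, the first term on the right of (14) is at least $\sigma_n-c2^{-J}$.

Sum (14) over $n<N$. Because $c\,\alpha_n\le1/2$ for all but finitely many $n$, we obtain
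$$\sum_{n<N}\sigma_n\le c\Big(1+N2^{-J}+\sum_{n<N}\sigma_n\sum_{j<J}d_{j,n}\Big)\qquad\text{for all }N,J\ge0.\tag{15}$$

*Step 3: weighting by $\alpha_n$.* Fix $N$ and $\Lambda\ge1$. For $a\in(0,\alpha_0)$, the set $\{n<N:\alpha_n>a\}$ is an initial segment, since $\{\alpha_n\}$ is nonincreasing. Apply (15) to this segment with $J=\#\{j:\gamma_j>\Lambda a\}$. For this $J$,
$$2^{-J}=\gamma_J^{q-1}\le(\Lambda a)^{q-1}.$$
Integration over $a$ yields
$$W_N\le c\Big(1+\Lambda^{q-1}\sum_n\alpha_n^q+\sum_{n<N}\sigma_n\sum_jd_{j,n}\min\{\alpha_n,\gamma_j/\Lambda\}\Big).\tag{16}$$
Since $d_{j,n}\le(\Delta_n/(\eta\gamma_j))^{1/2}$, the innermost sum is at most
$$\Big(\frac{\alpha_n\Delta_n}{\eta\Lambda}\Big)^{1/2}\sum_j\min\Big\{\Big(\frac{\Lambda\alpha_n}{\gamma_j}\Big)^{1/2},\Big(\frac{\gamma_j}{\Lambda\alpha_n}\Big)^{1/2}\Big\}\le c\Lambda^{-1/2}(\alpha_n+\Delta_n),$$
where we used (5). Inserting this and (13) into (16), we find
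$$W_N\le c\Big(1+\Lambda^{q-1}\sum_n\alpha_n^q\Big)+c\Lambda^{-1/2}(1+W_N).$$
Choose $\Lambda$ so that $c\Lambda^{-1/2}\le1/2$. Then $\{W_N\}$ is bounded, that is, $\sum\theta_n<\infty$. As $\theta_n\le1/2$, (12) gives $\inf s_n>0$, which contradicts $s_n\to0$. □

The case $\nu=0$ needs a different construction, in which $\{\alpha_n\}$ need not be monotone.

**Theorem 3.** *Assume (C0) and $\sum\alpha_n^2<\infty$. There are a problem in $\mathcal P_0$, with $C=\mathcal H=\ell^2$, $\mathcal F=0$ and $\mathcal A$ bounded and uniformly continuous, and a point $x_0$ such that no sequence $\{\sigma_n\}\subset(0,\zeta]$ makes (2) converge strongly to $x^\dagger$.*

**Proof.** Choose a positive nonincreasing null sequence $\{g_i\}_{i\ge1}$ with
$$\sum_n\alpha_n^2/g_{2n+3}^2\le1/8.$$
For instance, $g_{2n+3}^2$ can be a large multiple of $(\sum_{k\ge n}\alpha_k^2)^{1/2}$. Put
$$b_i=4^{-i^2}g_i,\qquad N(\xi)=\|\xi\|+\sum_i2^{-i}\xi_i,\qquad Q=\{\xi\in\ell^2:\xi\ge0,\ N(\xi)\le1\}.$$
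The continuous, strictly concave function
$$\xi\mapsto\sum_i\big[(g_ix_i+b_i)\xi_i-b_i\xi_i^2/4\big]\tag{17}$$
has a unique maximizer $\xi(x)$ on the bounded closed convex set $Q$. Define $\mathcal Ax=(g_i\xi_i(x))_i$, so that $\|\mathcal Ax\|\le g_1$.

Adding the optimality conditions at $x$ and $x'$ gives
$$\tfrac12\sum_ib_i(\xi_i(x)-\xi_i(x'))^2\le\langle\mathcal Ax-\mathcal Ax',x-x'\rangle\le2g_1\|x-x'\|.$$
Thus $\mathcal A$ is monotone. It is uniformly continuous because, for every $k$,
$$\|\mathcal Ax-\mathcal Ax'\|^2\le4g_1^3b_k^{-1}\|x-x'\|+4g_k^2.$$
Also, $\mathcal Ax=0$ exactly when $x_i\le-4^{-i^2}$ for all $i$. Hence $x^\dagger=(-4^{-i^2})_i$ and $\|x^\dagger\|^2<1/8$.

We claim that if $x_i=0$ for all $i\ge j$, then $\mathcal Ax$ is supported in $\{1,\dots,j\}$ and $\|\mathcal Ax\|\ge g_j/2$. Let $\xi=\xi(x)$, and let $\mathbf e_i$ be the unit vectors. The $j$th partial derivative of (17) at $\xi$ is at least $b_j/2$. Therefore $N(\xi)=1$, which gives $\|\xi\|\ge1/2$.

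Suppose that $\xi_i>0$ for some $i>j$. A small move in the direction $2^{-i-1}\mathbf e_j-\mathbf e_i$ does not increase $N$, so it stays in $Q$. The derivative of (17) in this direction is at least $2^{-i-2}b_j-b_i$. This is positive, because $b_i/b_j\le4^{1-2i}$ and $i\ge2$. The contradiction proves the claim.

Take $x_0=-\mathbf e_1$. By (9) and induction, $x_n\le0$ is supported in $\{1,\dots,2n+1\}$, and $\|\mathcal Ay_n\|\ge g_{2n+3}/2$. Since $\mathcal Ay_n\ge0$, we have $\langle x_n,\mathcal Ay_n\rangle\le0$. With $a_n=\min\{1,\|x_n\|^2\}$, it follows that
$$\|x_{n+1}\|^2\ge(1-\theta_n)^2a_n+\frac{\sigma_n^2g_{2n+3}^2}4\ge a_n-2\sigma_n\alpha_n+\frac{\sigma_n^2g_{2n+3}^2}4\ge a_n-\frac{4\alpha_n^2}{g_{2n+3}^2}.$$
The last bound is at most $1$, so it also holds for $a_{n+1}$. Consequently $\|x_n\|^2\ge1/2$ for all $n$, and $x_n\not\to x^\dagger$. □

We can now answer the question of the Introduction.

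**Theorem 4.** *Let $0\le\nu\le1$ and assume (C0). If $0<\nu<1$, assume also that $\{\alpha_n\}$ is nonincreasing. The following are equivalent:*

1. *$\sum\alpha_n^{2/(1+\nu)}=\infty$.*
2. *Algorithm 2 converges strongly to $x^\dagger$ for every problem in $\mathcal P_\nu$ and every $x_0$.*
3. *For every problem in $\mathcal P_\nu$ and every $x_0$, some sequence $\{\sigma_n\}\subset(0,\zeta]$ makes (2) converge strongly to $x^\dagger$.*

**Proof.** Theorem 1 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. The implication 3 ⇒ 1 follows from Theorem 2 for $0<\nu<1$ and from Theorem 3 for $\nu=0$. For $\nu=1$, take $C=\mathcal H=\mathbb R$, $\mathcal F=0$, $\mathcal A=0$ and $x_0=1$. Then $x_n\ge\prod_{k<n}(1-\zeta\alpha_k)$, which stays away from $x^\dagger=0$ if $\sum\alpha_n<\infty$. □

## 4. Application to Convex Minimization Problems

Let $\Psi:\mathcal H\to\mathbb R$ be convex and differentiable, and suppose that it attains its minimum on $C$. Its minimizers on $C$ are the solutions of (1) with $\mathcal F=0$ and $\mathcal A=\nabla\Psi$, and $T^{\mathcal F}_\sigma$ is the metric projection onto $C$. In finite dimensions $\nabla\Psi$ is automatically continuous, hence uniformly continuous on bounded sets. Theorem 1 therefore gives the following result.

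**Theorem 5.** *Assume (C0). Algorithm 2 converges strongly to the minimizer of $\Psi$ on $C$ of smallest norm in each of these cases:*

1. *$\nabla\Psi$ is $\nu$-Hölder on bounded sets, $0<\nu\le1$, and $\sum\alpha_n^{2/(1+\nu)}=\infty$.*
2. *$\mathcal H$ is finite-dimensional and $\sum\alpha_n^2=\infty$.*

The next example shows that the tolerance in (6) cannot be omitted, even in the plane.

**Example 1.** Let $0<\nu<1$, and assume (C0) and $\sum\alpha_n^{1/\nu}<\infty$. Write points of $C=\mathbb R^2$ as $(1+u,s)$, and let $\Psi=M|u|^{1+\nu}/(1+\nu)$. Then $\nabla\Psi=(f(u),0)$ with $f(u)=M\operatorname{sgn}(u)|u|^\nu$, and $x^\dagger=(1,0)$. Put $b=16/(\delta\kappa)$. *For large $M$, Algorithm 1 started at $(1,b)$ satisfies $s_n\ge b/2$ for all $n$.*

To prove this, consider one step from a point with $u\in[0,1]$ and $s\in[b/2,b]$, and omit the index $n$. Put
$$p=\alpha(1+u),\qquad r=f(u)+p,\qquad w=u-\sigma r.$$
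The next point has $u^+=u-\sigma p-\sigma f(w)$ and $s^+=(1-\sigma\alpha)s$. The test (3) reads
$$f(u)-f(w)\le\delta(r^2+\alpha^2s^2)^{1/2}.$$
We claim that, for large $M$ and with $c$ independent of $M$ and $n$,
$$0\le u^+\le u-\sigma\alpha+c(\alpha/M)^{1/\nu}.\tag{18}$$

If $w\ge0$, then $w\le u^+\le u-\sigma\alpha$, and (18) holds.

Let $w<0$, and put $\Theta=f(u)+f(|w|)$. The test gives $(1-\delta)\Theta\le(2+b)\alpha$. Hence
$$\sigma\alpha\le\sigma r=u+|w|\le c(\alpha/M)^{1/\nu}.$$
Since $u^+\le u-\sigma\alpha+\sigma\Theta$, the upper bound in (18) follows. The same estimate shows that $\sigma<\zeta$ for large $M$, uniformly in $n$. The step $\sigma/\kappa$ was thus rejected, which implies
$$\delta\alpha b/2<f(u)+f\big((u+|w|)/\kappa\big)\le2\Theta/\kappa.$$
Therefore $\Theta>4\alpha\ge2p$. If $f(|w|)\ge p$, then $u^+\ge u\ge0$. Otherwise $f(u)>p>f(|w|)$, so $2\sigma p\le\sigma r=u+|w|\le2u$, and again $u^+\ge0$. This proves (18).

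Choose $M$ so large that also $cM^{-1/\nu}\sum\alpha_n^{1/\nu}\le1/2$. Induction with (18) gives $u_n\ge0$, $u_n+W_n\le1/2$ and $s_n\ge b(1-W_n)\ge b/2$, as asserted.

For $0<\nu<1$, $\zeta\le1/2$ and $\alpha_n=(n+1)^{-p}$, our results give the following comparison on $\mathcal P_\nu$. All these sequences satisfy (C1) and (C2).

| Exponent | Outcome |
|---|---|
| $0<p\le\nu$ | Algorithm 2 always converges strongly to $x^\dagger$. |
| $\nu<p\le(1+\nu)/2$ | Algorithm 2 always converges strongly to $x^\dagger$, but Algorithm 1 can fail in $\mathbb R^2$. |
| $(1+\nu)/2<p<1$ | For one fixed problem and starting point, every step-size sequence in $(0,\zeta]$ fails. |

## 5. Conclusions

For steps in $(0,\zeta]$ and nonincreasing parameters satisfying (C0), the scheme (2) can be made to converge strongly to the smallest norm solution throughout $\mathcal P_\nu$ exactly when $\sum\alpha_n^{2/(1+\nu)}=\infty$. Algorithm 2 achieves this without knowing $\nu$. In particular, with $\zeta\le1/2$, the choice $\alpha_n=(n+1)^{-1/2}$ from the experiments of [6] is the fastest power law that serves the whole class $\mathcal P_0$.

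The impossibility results concern the scheme (2), and for $\nu<1$ they use infinite-dimensional spaces. We have not determined the threshold in a fixed finite dimension, or for nonmonotone parameters when $0<\nu<1$.

## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Combettes, P.L.; Hirstoaga, S.A. Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **2005**, *6*, 117–136.
3. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
4. Thong, D.V.; Hieu, D.V. Weak and strong convergence theorems for variational inequality problems. *Numer. Algorithms* **2018**, *78*, 1045–1060.
5. Hieu, D.V.; Quy, P.K.; Duong, H.N. Strong convergence of double-projection method for variational inequality problems. *Comput. Appl. Math.* **2021**, *40*, 73.
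6. Song, Y.; Bazighifan, O. A new alternative regularization method for solving generalized equilibrium problems. *Mathematics* **2022**, *10*, 1350.
7. Boţ, R.I.; Chenchene, E. Extra-gradient method with flexible anchoring: Strong convergence and fast residual decay. *arXiv* **2024**, arXiv:2410.14369.
8. Chen, Z. A unifying view of anchoring via operator-side Tikhonov regularization. *arXiv* **2026**, arXiv:2605.30905.
9. Bruck, R.E. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. *J. Math. Anal. Appl.* **1974**, *48*, 114–126.
10. Bakushinskii, A.B.; Polyak, B.T. On the solution of variational inequalities. *Soviet Math. Dokl.* **1974**, *15*, 1705–1710.
11. Tatarenko, T.; Wey Hacker, L. Tikhonov regularization for monotone v-GNE problems with non-linear constraints. *arXiv* **2026**, arXiv:2611.36188.
12. Zhang, Y. Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of Hölder continuous operators. *arXiv* **2026**, arXiv:2606.22392.
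13. Cai, G.; Dong, Q.-L.; Peng, Y. Strong convergence theorems for solving variational inequality problems with pseudo-monotone and non-Lipschitz operators. *J. Optim. Theory Appl.* **2021**, *188*, 447–472.
14. Nesterov, Y. Universal gradient methods for convex optimization problems. *Math. Program.* **2015**, *152*, 381–404.
15. Stonyakin, F.; Gasnikov, A.; Dvurechensky, P.; Titov, A.; Alkousa, M. Generalized mirror prox algorithm for monotone variational inequalities: Universality and inexact oracle. *J. Optim. Theory Appl.* **2022**, *194*, 988–1013.
16. Jeltsch, R.; Nevanlinna, O. Stability of explicit time discretizations for solving initial value problems. *Numer. Math.* **1981**, *37*, 61–91.
17. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: Chichester, UK, 1983.
18. Takahashi, S.; Takahashi, W.; Toyoda, M. Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces. *J. Optim. Theory Appl.* **2010**, *147*, 27–41.
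19. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
20. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
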